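\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\LD}{\mathrm{d}_{\mathsf{L}}}
\newcommand{\ideal}[1]{\langle #1\rangle}

\title[The filtration bound on the minimum Lee distance]
{A counting proof of the filtration bound on the minimum Lee distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a two-paragraph proof of the filtration bound of Bariffi and Weger on
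the minimum Lee distance of a linear code over $\Z/p^s\Z$, with one misprinted
case distinction corrected. The proof rests on counting torsion elements. It
uses no systematic form, no row reduction and no generalized weights, and it
allows a wider choice of parameters than the original. We also show that, for
fixed $p$, length $n$ and rank $1\le K<n$, the codes attaining the bound are
sparse as $s\to\infty$, both among the free codes and among all codes of rank
$K$. In this setting, the non-sparsity claim that accompanied the bound is
therefore false.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Lee metric \cite{lee} measures the distance between two residues by the
number of steps separating them on a cycle. As for any metric in coding theory,
one would like to know how large the minimum distance of a code can be, and how
many codes are extremal. In the Hamming metric the model answer is the bound of
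Singleton \cite{singleton}, which compares the size of a code with the number
of possible values of a few of its coordinates.

Singleton-like bounds in the Lee metric were given by Shiromoto
\cite{shiromoto} and by Alderson and Huntemann \cite{AH}. Byrne and Weger
\cite{ByW} showed that very few linear codes attain them. This led Bariffi and
Weger \cite{BW} to develop several kinds of generalized Lee weights. Their main
result is the \emph{filtration bound}
\[
  \LD(\code)\le p^{s-\ell+\sigma}+(n-K-n')M_{s-\ell+\sigma}
\]
for a nonzero linear code $\code\subseteq(\Z/p^s\Z)^n$ of rank $K$. Here
$p^{s-\sigma}$ is the order of the smallest cyclic factor of $\code$, we have
$\sigma<\ell\le s$, and $M_t$ is the largest Lee weight of a multiple of $p^t$.
The number $n'$ counts multiples of $p^\ell$ in a row of a matrix attached to
the code. Later, Alderson \cite{alderson} sharpened the bounds that depend only
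on $n$, $K$ and $p^s$; these do not take the entries of a matrix into account.
We know of no proof of the filtration bound other than that of Bariffi and
Weger.

Their proof starts from the block systematic form of a generator matrix
\cite{CS,NS}. Further row operations give a matrix for each filtration subcode
from level $\sigma$ on, four families of parameters record when its entries
vanish, and finally the weight of a row is estimated. That argument is not
long, and its last step is ours too: the codeword of small weight is the one
found in \cite{BW}. What we remove is the preparation. The systematic form and
the row operations are replaced by one comparison of cardinalities, as in
Singleton's argument, and the families of parameters by one free exponent
$\ell$. For $n'=0$ the comparison works even without linearity.

It is also asserted in \cite{BW} that the codes attaining the bound are not
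sparse as $s\to\infty$. We do not reprove this assertion, because for fixed $p$
and $1\le K<n$ it is false. We prove sparsity instead, and we recover the
weaker fact that the computation in \cite{BW} supports. All references to
\cite{BW} are to the arXiv version of July 2023.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:filtration}
proves the bound and then treats the density of its optimal codes. The proof of
the bound consists of equation~\eqref{eq:count} and the two paragraphs below
Theorem~\ref{thm:main}. Section~\ref{sec:comparison} matches the theorem with
the individual statements of \cite{BW}, and Section~\ref{sec:conclusions}
concludes.

\section{Preliminaries}\label{sec:prelim}

Let $p$ be a prime, let $s\ge1$ and put $\R=\Z/p^s\Z$. We write $\ideal{p^t}$
for the ideal $p^t\R$, $e_i$ for the $i$-th standard vector, and $\pi_I$ for
the projection of $\R^n$ onto a set $I$ of positions.

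\subsection{Ring-Linear Codes}
A \emph{linear code} is a submodule $\code\subseteq\R^n$. Being a finite
abelian group killed by $p^s$, it satisfies
$\code\cong\bigoplus_{i=0}^{s-1}(\Z/p^{s-i}\Z)^{k_i}$ for a unique tuple
$(k_0,\dots,k_{s-1})$, called its \emph{subtype}.

\begin{definition}\label{def:filtration}
Let $\code\ne\{0\}$ have subtype $(k_0,\dots,k_{s-1})$. Its \emph{rank} is
$K=\sum_i k_i$. We put $\sigma=\max\{i\mid k_i\ne0\}$ and call $\code$
\emph{free} if $\sigma=0$. The \emph{filtration subcodes} of $\code$ are
$\code_t=\code\cap\ideal{p^t}^n$ for $0\le t<s$.
\end{definition}

The words of $\code_t$ are the codewords killed by $p^{s-t}$. If $t\ge\sigma$,
each of the $K$ cyclic factors has exactly $p^{s-t}$ such elements. Hence
\begin{equation}\label{eq:count}
  |\code_t|=p^{(s-t)K}\qquad\text{for }\sigma\le t<s.
\end{equation}

\subsection{Lee Metric}
\begin{definition}
The \emph{Lee weight} of $a\in\R$, represented in $\{0,\dots,p^s-1\}$, is
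$\min\{a,p^s-a\}$. The Lee weight of a word is the sum of the weights of its
entries. For a set $\mathcal D$ of at least two words, $\LD(\mathcal D)$ is the
least Lee weight of a difference of two distinct words of $\mathcal D$.
\end{definition}

The largest Lee weight in $\ideal{p^t}$ is $M_t=\lfloor p^{s-t}/2\rfloor p^t$.
Since the ideals are nested, $M_0\ge\dots\ge M_{s-1}\ge p^{s-1}$, while
$M_s=0$.

\section{The Filtration Bound from Counting}\label{sec:filtration}

The following statement contains \cite[Lemma 58, Corollaries 60 and 61]{BW},
as we check in Section~\ref{sec:comparison}. It includes the existence of the
matrix to which those results refer.

\begin{theorem}[Filtration bound]\label{thm:main}
Let $\code\subseteq\R^n$ be a nonzero linear code of rank $K$, and let $\sigma$
be as in Definition~\ref{def:filtration}. After a permutation of the positions,
$\code_\sigma$ is generated by the rows of a matrix
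$G_\sigma=(\,p^\sigma\mathbb I_K\ \ A\,)$.

For any such matrix, suppose that $\sigma<\ell\le s$ and that some row of $A$
has at least $n'\ge0$ entries in $\ideal{p^\ell}$. Then, with
$t=s-\ell+\sigma$,
\begin{equation}\label{eq:main}
  \LD(\code)\le\LD(\code_t)\le p^t+(n-K-n')M_t.
\end{equation}
\end{theorem}

\begin{proof}
Let $I$ be a set of positions, minimal under inclusion, such that $\pi_I$ is
injective on $\code$. By minimality, for each $i\in I$ the image $\pi_I(\code)$
contains a nonzero multiple of $e_i$, and hence contains $p^{s-1}e_i$. So
$\code\cong\pi_I(\code)$ has at least $p^{|I|}$ elements killed by $p$, and
\eqref{eq:count} at level $s-1$ gives $|I|\le K$. But $\pi_I$ injects the
$p^{(s-\sigma)K}$ words of $\code_\sigma$ into $\ideal{p^\sigma}^I$, a set of
size $p^{(s-\sigma)|I|}$. Thus $|I|=K$ and this injection is an isomorphism.
The preimages of the vectors $p^\sigma e_i$ are the rows of $G_\sigma$.

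Multiply the given row of $G_\sigma$ by $p^{s-\ell}$. The result is a word of
$\code_t$ with one entry $p^t\ne0$ and at least $K-1+n'$ zeros. Each of its
other $n-K-n'$ entries has Lee weight at most $M_t$.
\end{proof}

The set $I$ is an information set in the usual sense, and reading the rank off
the elements killed by $p$ is a standard device; see for instance
\cite[Section 2.2]{alderson}. Any set of $K$ positions on which the projection
is injective can serve as $I$, since it contains a minimal one and that has
size $K$.

For $n'=0$ the bound mentions no matrix. In this case there is no need to
choose $I$ at all: it suffices to combine \eqref{eq:count} with the following
version of Singleton's argument. For $t=0$, see also the bounds for non-linear
codes in \cite{AH}.

\begin{proposition}\label{prop:nonlinear}
Let $0\le t<s$ and $1\le K\le n$. Every set
$\mathcal D\subseteq\ideal{p^t}^n$ of at least $p^{(s-t)K}$ words, linear or
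not, satisfies $\LD(\mathcal D)\le p^t+(n-K)M_t$.
\end{proposition}

\begin{proof}
Project onto the first $K$ positions. Either two words have the same image, or
every element of $\ideal{p^t}^K$ is an image, in particular $0$ and $p^te_1$.
In both cases two distinct words are at distance at most $p^t$ on these
positions, and each other position adds at most $M_t$.
\end{proof}

\subsection{Density of Optimal Codes}\label{sec:density}
Call a linear code \emph{optimal} if $\LD(\code)$ equals the right-hand side of
\eqref{eq:main} for at least one admissible choice of the permutation, the row,
$\ell$ and $n'$. This includes every code attaining one of the particular
choices made in \cite{BW}.

We first record what does happen with positive probability. Fix $\ell\ge1$,
let $s>\ell$, and let $\code$ be generated by $(\,\mathbb I_K\ \ A\,)$ with $A$
uniformly random. With probability
\[
  p^{-\ell(n-K)}(1-1/p)^{K(n-K)},
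\]
which does not depend on $s$, every entry in the first row of $A$ generates
$\ideal{p^\ell}$ and all other entries of $A$ are units. Then we may take
$n'=n-K$, and the bound reads $\LD(\code)\le p^{s-\ell}$. Non-sparsity is
inferred in \cite[Section 6.1]{BW} from a probability of this kind. However,
such an event only fixes the value of the bound. It does not imply that the
bound is attained.

\begin{theorem}\label{thm:sparse}
Fix $p$ and $1\le K<n$. Let $\mathcal F_s$ be either the family of all free
codes of rank $K$ in $(\Z/p^s\Z)^n$, or the family of all linear codes of rank
$K$ in $(\Z/p^s\Z)^n$. The proportion of optimal codes in $\mathcal F_s$ tends
to $0$ as $s\to\infty$.
\end{theorem}

\begin{proof}
Fix an integer $u\ge1$, put $N=(np^u)^n$ and let $s\ge u$. A code with at most
$N$ words is a subset of $\{x\in\R^n\mid N!\,x=0\}$, which has at most $(N!)^n$
elements. The number of such codes is thus bounded independently of $s$. The
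matrices $(\,\mathbb I_K\ \ A\,)$ show that $|\mathcal F_s|\ge p^{sK(n-K)}$, so
these codes form a vanishing proportion of $\mathcal F_s$.

Now let $\code$ be optimal with $|\code|>N$. We use Dirichlet's box principle.
Cut $[0,p^s)^n$ into $N$ half-open cubes of side $p^{s-u}/n$. Two codewords lie
in the same cube, so
\[
  p^t+(n-K-n')M_t=\LD(\code)<p^{s-u}.
\]
As $M_t\ge p^{s-1}$, this forces $n'=n-K$ and $t<s-u$. The word constructed in
the proof of Theorem~\ref{thm:main} is then $p^te_i$ for some $i$, and
consequently $p^{s-u}e_i\in\code$.

The group $\mathrm{GL}_n(\R)$ permutes $\mathcal F_s$. It acts transitively on
the vectors of order $p^u$, because each of them is $p^{s-u}x$ for a vector $x$
with a unit entry, and such an $x$ belongs to a basis of $\R^n$. All these
vectors therefore lie in the same number of codes of $\mathcal F_s$. There are
$p^{un}-p^{(u-1)n}\ge p^{un}/2$ of them, and a code of rank $K$ contains at
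most $p^{uK}$. By double counting, $p^{s-u}e_i$ lies in a proportion of at most
$2p^{-u(n-K)}$ of the codes.

Summing over $i$, the upper limit of the proportion of optimal codes is at most
$2np^{-u(n-K)}$. Since $u$ was arbitrary, the limit is $0$.
\end{proof}

\section{Comparison of the Bounds}\label{sec:comparison}

\subsection{Versions of the Filtration Bound}
In \cite{BW}, $\ell_i$ denotes the largest $j<s$ such that an entry in row $i$
of $A$ generates $\ideal{p^j}$, and $n'_{\ell_i}$ denotes the number of entries
of that row in $\ideal{p^{\ell_i}}$. Each version of the bound given there is a
choice of parameters in Theorem~\ref{thm:main}.

\begin{enumerate}
\item Lemma 58 is \eqref{eq:main} for a given level $\sigma\le t<s$, where
$n'$ is the largest $n'_{\ell_i}$ with $\ell_i\ge s-t+\sigma$, or $0$ if there
is none. Take $\ell=s-t+\sigma$ and note that
$\ideal{p^{\ell_i}}\subseteq\ideal{p^\ell}$.
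\item Corollary 60 and the first case of Corollary 61 are \eqref{eq:main} with
$(\ell,n')=(\ell_i,n'_{\ell_i})$ for a particular row $i$ with
$\ell_i>\sigma$. Theorem~\ref{thm:main} allows every such row.
\item The second case of Corollary 61 is
$\LD(\code)\le p^\sigma+(n-K)M_\sigma$. Take $(\ell,n')=(s,0)$.
\item The two further variants listed after Corollary 61 use $\ell=s$ and
$\ell=\sigma+1$. They count, respectively, the zeros and the multiples of
$p^{\sigma+1}$ in a row of $A$. The count of multiples of $p$ printed for the
latter is the case $\sigma=0$.
\end{enumerate}

The first case of Corollary 61 is printed with the condition $\ell\ge1$. It has
to be read as $\ell>\sigma$, which is how the list of cases and the table in
\cite{BW} treat it. The first example below shows that this reading is
necessary. The second shows that the free choice of $\ell$ can improve the
bound.

\begin{example}
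The code $\ideal{(3,3,3,3)}\subseteq(\Z/9\Z)^4$ has $\ell_1=\sigma=1$ and
minimum Lee distance $12$. Inserting $\ell=1$ and $n'=3$ in the formula would
give $9$.
\end{example}

\begin{example}
Let $\code=\ideal{(1,9,27)}\subseteq(\Z/81\Z)^3$, so that $\ell_1=3$ and
$n'_{\ell_1}=1$. The best value from items (1)--(3) is $42$, and item (4) gives
$27$. Theorem~\ref{thm:main} with $\ell=n'=2$ gives $\LD(\code)\le9$. This is
exact, since in a nonzero word $(x,9x,27x)$ one of the first two entries is a
nonzero multiple of $9$.
\end{example}

\subsection{Bounds from Supports and Puncturing}
Three further bounds of \cite{BW}, namely Theorem 31, Theorem 14 and Corollary
50, follow at once. The first is already known to be weaker than a bound of
Byrne and Weger; see \cite[Section 2.4]{alderson}. Let $n_i$ be the number of
positions onto which $\code$ projects with image $\ideal{p^i}$, and let $\mu_i$
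be the number of these outside an information set $I$.

\begin{corollary}\label{cor:others}
Let $\code\subseteq\R^n$ be a nonzero linear code of rank $K$ and subtype
$(k_0,\dots,k_{s-1})$, and put $d=\LD(\code)$.
\begin{enumerate}
\item We have $d\le(n-K+1)M_{s-1}$.
\item For $1\le j<s$, put $A_j=\sum_{i=j}^{s-1}n_iM_i$ and
$B_j=\sum_{i=j}^{s-1}n_i$. If $A_j<d$, then
$K\le n-B_j-\lfloor(d-A_j-1)/M_{j-1}\rfloor$.
\item We have $d\le\sum_i p^ik_i+\sum_i\mu_iM_i-K+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $(\ell,n')=(\sigma+1,0)$ in Theorem~\ref{thm:main} and use
$p^{s-1}\le M_{s-1}$. For (2), call the floor term $f$. Then $f\ge0$ and, by
(1),
\[
  (B_j+f)M_{s-1}\le A_j+fM_{j-1}<d\le(n-K+1)M_{s-1}.
\]
For (3), a row of $G_\sigma$ has Lee weight at most
$p^\sigma+\sum_i\mu_iM_i$, and $p^\sigma\le1+\sum_i(p^i-1)k_i$ because
$k_\sigma\ge1$.
\end{proof}

The two other column-support bounds of \cite{BW} play no role in the filtration
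bound. We do not recover them, as they fail in the stated generality.

\begin{example}
Theorem 49 of \cite{BW} implies $\LD(\code)\le W-K+1$, where $W$ is the sum,
over the columns of a generator matrix, of the largest Lee weight in the
column. Over $\Z/4\Z$, the rows $(1,1)$ and $(1,-1)$ generate the code
$\{(x,y)\mid x\equiv y \bmod 2\}$. Here $K=W=2$, but $\LD(\code)=2$.

For $K=n$ and $\sigma=1$, Corollary 52 of \cite{BW} reads
$\LD(\code)\le p-k_0(p-3)/2$, where $p$ is odd. For $\R=\Z/25\Z$ and
$\code=\R^5\times\ideal5$, the right-hand side is $0$.
\end{example}

\section{Conclusions and Future Work}\label{sec:conclusions}

The filtration bound follows from the equality $|\code_t|=p^{(s-t)K}$ for
$t\ge\sigma$ and a projection onto $K$ positions. For fixed $p$ and $1\le K<n$,
its optimal codes are sparse as $s\to\infty$, like those of the earlier
Singleton-like bounds. Bariffi and Weger ask for a bound on the minimum Lee
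distance whose optimal codes are dense, and we do not answer this question.
The box argument in Theorem~\ref{thm:sparse} shows that, for fixed $p$ and
$1\le K<n$ and growing $s$, such a bound would have to be $o(p^s)$ on almost
all codes.

\begin{thebibliography}{9}

\bibitem{alderson}
T.~L. Alderson.
\newblock Bounds on MLDR codes over $\Z_{p^t}$.
\newblock arXiv:2408.11107, 2024.

\bibitem{AH}
T.~L. Alderson and S.~Huntemann.
\newblock On maximum Lee distance codes.
\newblock {\em Journal of Discrete Mathematics}, 2013.

\bibitem{BW}
J.~Bariffi and V.~Weger.
\newblock Better bounds on the minimal Lee distance.
\newblock arXiv:2307.06079, July 2023.

\bibitem{ByW}
E.~Byrne and V.~Weger.
\newblock Bounds in the Lee metric and optimal codes.
\newblock {\em Finite Fields and Their Applications}, 87:102151, 2023.

\bibitem{CS}
A.~R. Calderbank and N.~J.~A. Sloane.
\newblock Modular and $p$-adic cyclic codes.
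\newblock {\em Designs, Codes and Cryptography}, 6:21--35, 1995.

\bibitem{lee}
C.~Y. Lee.
\newblock Some properties of nonbinary error-correcting codes.
\newblock {\em IRE Transactions on Information Theory}, 4(2):77--82, 1958.

\bibitem{NS}
G.~H. Norton and A.~S\u{a}l\u{a}gean.
\newblock On the structure of linear and cyclic codes over a finite chain ring.
\newblock {\em Applicable Algebra in Engineering, Communication and Computing},
10:489--506, 2000.

\bibitem{shiromoto}
K.~Shiromoto.
\newblock Singleton bounds for codes over finite rings.
\newblock {\em Journal of Algebraic Combinatorics}, 12(1):95--99, 2000.

\bibitem{singleton}
R.~C. Singleton.
\newblock Maximum distance $q$-nary codes.
\newblock {\em IEEE Transactions on Information Theory}, 10(2):116--118, 1964.

\end{thebibliography}

\end{document}
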